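# Polynomial Lower Bounds for Approximating DNF Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of queries needed to tell whether a function has a small DNF formula. Testers built from junta tests handle $s$-term DNFs with $\tilde O(s/\epsilon)$ queries, while the published lower bounds are essentially logarithmic in $s$. Our main result is that $s^{\Omega(1)}$ adaptive queries are necessary even if the tester only has to reject functions that are far from every DNF formula, and every circuit, of size $s^{1.1}$. Thus DNF size cannot be estimated to within a small polynomial factor with $s^{o(1)}$ queries.

We also give *non-adaptive* testers with $\tilde O(s/\epsilon)$ queries for DNF formulas, decision trees, branching programs, formulas, and circuits of size $s$.

## 1 Introduction

A function $f:\{0,1\}^n\to\{0,1\}$ is an *$s$-term DNF* if it is the OR of at most $s$ conjunctions of literals. DNF formulas are a central class in learning theory, and learning one takes $\Omega(s)$ queries. One of the original hopes of property testing was that the *size* of a representation could be estimated far more cheaply than the representation could be learned. An estimate of this kind is useful even when it is rough.

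Kearns and Ron [14] formalized this task by allowing a gap between the sizes that are accepted and rejected. Call $f$ *$\epsilon$-far* from a class if it differs from each member on at least an $\epsilon$ fraction of the inputs. For $S\ge s$, a randomized algorithm with query access to $f$ is an *$(s,S,\epsilon)$-tester* for DNFs if

1. It accepts with probability at least $2/3$ whenever $f$ is an $s$-term DNF, and
2. It rejects with probability at least $2/3$ whenever $f$ is $\epsilon$-far from the $S$-term DNFs.

The case $S=s$ is standard $\epsilon$-testing. A tester is *non-adaptive* if it selects all its queries before seeing any answer.

The question we address is whether a large gap, such as $S=s^{1.1}$, brings the query complexity down to $\mathrm{polylog}(s)$, or at least to $s^{o(1)}$.

**Background.** Parnas, Ron, and Samorodnitsky [16] tested monotone $s$-term DNFs with $\tilde O(s^2/\epsilon)$ queries.[^1] Diakonikolas et al. [11] used the junta test of Fischer et al. [12] to test general DNFs, and many other representations, with $\mathrm{poly}(s/\epsilon)$ queries.

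Blais [4] reduced the cost of non-adaptively testing $k$-juntas to $\tilde O(k^{3/2})/\epsilon$, which is essentially optimal [10]. He asked whether better bounds for juntas lead to better bounds for other properties [4, Open Problem 5.3]. Chakraborty, García-Soriano, and Matsliah [8] and Bshouty [7] showed that they do, reaching $\tilde O(s/\epsilon)$ queries for DNFs. Both of their testers are adaptive.

The lower bounds for DNFs are exponentially smaller. They are $\Omega(\log s/\log\log s)$ in [11] and $\Omega(\log s)$ in [5, 8].[^2]

For other classes, a gap is known to help. A constant-factor gap lets juntas be tested non-adaptively with $\tilde O(k)/\epsilon$ queries [12, 4]. Blanc, Lange, and Tan [6] distinguish size-$s$ decision trees from functions far from all trees of size $s^{O(\log^2 s/\epsilon^3)}$ with $\mathrm{poly}(\log s,1/\epsilon)\cdot\log n$ queries.

[^1]: The notation $\tilde O(x)$ suppresses factors polylogarithmic in $x$.

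[^2]: It is remarked in [7] that near-optimality of the DNF tester follows from Sağlam's $\Omega(k\log k)$ bound for parities [17]. A parity of $k$ variables needs $2^{k-1}$ terms, so the direct reduction gives only about $\log s\log\log s$.

**Our results and techniques.** Our main result is a polynomial lower bound that survives a polynomial gap.

**Theorem 1.1.** *Let $\alpha>1$ and $\epsilon>0$ be constants in either of the following ranges:*

- *(i) $\alpha<8/7$ is arbitrary and $\epsilon$ is small enough (for example, $\alpha=1.1$ and $\epsilon=0.03$), or*
- *(ii) $\epsilon<1/2$ is arbitrary and $\alpha$ is close enough to $1$.*

*There is a $c>0$ such that for all large $s$ and all $n\ge s$, every $(s,s^\alpha,\epsilon)$-tester for DNFs makes at least $s^c$ queries. This holds even if the tester need only reject functions that are also $\epsilon$-far from all circuits of size $s^\alpha$.*

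The theorem applies to adaptive testers with two-sided error. It says that a small DNF can be made to look like a function that no polynomially larger circuit, up to size $s^\alpha$, can approximate. In particular, standard testing of $s$-term DNFs has query complexity $s^{\Theta(1)}$ for every fixed $\epsilon<1/2$. The constant $c$ that we obtain is small.

The obstacle to such a bound is that terms are usually easy to find. Starting from a satisfying assignment, a tester flips a few bits and sees whether the value changes. To prevent this, we arrange that almost every point of each term is an *inner* point, where the function is $1$ regardless of which terms were chosen. The remaining *boundary* points of the term are far from one another, so a tester that holds one of them cannot locate a second.

This would seem to leave the boundary points with negligible total measure. The key observation is that they can have constant measure, because terms may overlap heavily on their inner points while overlapping very little on their boundary points. We obtain such a family of terms by placing a threshold on the syndrome weight of a low-density parity-check code.

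Several ingredients are familiar: the codes of Gallager [13], random DNFs in the style of Talagrand [18], and an OR of independent blocks as in the tribes function [3]. Codes have been used to defeat local queries in learning [2]. The inner points resemble the "don't care" points in hardness proofs for DNF minimization [1]. What is new is the way of making these points take up so little measure.

Our second result addresses Blais's question in the non-adaptive setting of his paper.

**Theorem 1.2.** *The classes of $s$-term DNFs and of size-$s$ decision trees, branching programs, formulas, and circuits can each be $\epsilon$-tested non-adaptively with $\tilde O(s/\epsilon)$ queries. Decision lists can be $\epsilon$-tested non-adaptively with $\tilde O(1/\epsilon)$ queries.*

Up to logarithmic factors, these bounds are no larger than the adaptive bounds of [7]. For decision lists, the previous non-adaptive bound was $\tilde O(1/\epsilon^2)$ [11] (see [9, Table 1]). The proof combines one round of the sampling test of [12, 4] with the random merging of variables used in [8, 7]. These classes never require an exact junta test, so the $k^{3/2}$ cost can be avoided.

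**Organization.** Section 2 collects notation and standard facts. Section 3 proves the lower bound, and Section 4 gives the non-adaptive testers. Section 5 lists some open problems.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x$. The symbol $\log$ denotes the base-2 logarithm. We identify a term with the subcube on which it is true, and a vector in $\mathbb F_2^R$ with its support in $[R]$. Circuits have arbitrary gates of fan-in two, and their size is the number of gates. A $k$-junta is a function with at most $k$ relevant variables.

**Concentration.** We use the bounded differences inequality.

**Fact 2.1 (McDiarmid [15]).** *Let $F$ be a function of $N$ independent random variables, and suppose that changing one variable changes $F$ by at most $a$. Then for all $\gamma>0$,*
$$\Pr[F\le \mathbf E[F]-\gamma]\le \exp\left(-\frac{2\gamma^2}{Na^2}\right).$$

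**Variation.** The *variation* of $S\subseteq[n]$ in $f$ is $\mathrm{Vr}_f(S)=\Pr[f(x)\ne f(x')]$, where $x$ is uniform and $x'$ is obtained from $x$ by resampling the coordinates in $S$. Fixing the resampled bits in the best way shows that $f$ is within distance $\mathrm{Vr}_f(S)$ of a function that does not depend on $S$.

**Fact 2.2 (Fischer et al. [12]).** *For every $f$, the set function $\mathrm{Vr}_f$ is monotone, subadditive, and submodular.*

## 3 The Lower Bound

We construct the family of subcubes in Section 3.1 and use it to define two distributions on functions in Section 3.2. Section 3.3 shows that the distributions are hard to distinguish and completes the proof of Theorem 1.1.

The construction depends on constants $\tau\in(0,1/2)$, $p\in(0,1/2]$, and $\lambda>0$, which we choose at the end. We assume that
$$1<\alpha<\frac1{1-\tau^3}.$$
Fix $\delta>0$ so small that $\kappa=1-\tau^3+8\sqrt\delta$ satisfies
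$$\alpha\kappa<1-3\delta. \tag{1}$$
In particular, $7/8<\kappa<1$ and $8\sqrt\delta<\tau^3$. Define
$$m=\left\lfloor\frac{\log s}{\kappa}\right\rfloor,\qquad R=\lceil\delta m\rceil,\qquad t=\lfloor\tau R\rfloor,\qquad r=\lfloor(\tau^3-2\sqrt\delta)m\rfloor,$$
together with the constants $\theta=\delta^3/3200$ and $\omega=\tau/(1-2\tau)$. Asymptotic notation refers to $s\to\infty$, and we assume throughout that $s$ is large. Note that $R\le r\le m$.

### 3.1 The Boxes

Given triples $(a_j,b_j,c_j)\in[R]^3$ for $j\in[m]$, let $H\in\mathbb F_2^{R\times m}$ be the matrix whose $j$th column is the sum of the unit vectors at $a_j$, $b_j$, and $c_j$.

**Lemma 3.1.** *The triples can be chosen so that*

- *(i) Every non-zero $u\in\mathbb F_2^m$ with $Hu=0$ has weight greater than $\theta m$, and*
- *(ii) For every $Y\subseteq[R]$ with $|Y|\ge t-1$, at least $r$ of the triples lie in $Y^3$.*

*Proof.* Choose all $3m$ entries independently and uniformly. A given set of $j$ columns can sum to zero only if its $3j$ entries split into pairs of equal entries. There are at most $(3j)^{3j/2}$ pairings, so this has probability at most $(3j/R)^{3j/2}$. For $1\le j\le\theta m$, the probability that some $j$ columns sum to zero is therefore at most
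$$\left(\frac{em}{j}\right)^j\left(\frac{3j}{\delta m}\right)^{3j/2}=\left(e\,(3/\delta)^{3/2}\sqrt{j/m}\right)^j\le4^{-j}.$$
Hence (i) fails with probability at most $1/3$.

For a fixed $Y$ as in (ii), the expected number of triples in $Y^3$ is at least $(\tau^3-o(1))m\ge r+\sqrt\delta\,m$. By Fact 2.1 and a union bound, (ii) fails with probability at most $2^Re^{-2\delta m}=o(1)$. $\square$

Fix such a matrix and let $D=m+R$. Write a point of $\{0,1\}^D$ as $z=(x,y)$ with $x\in\mathbb F_2^m$ and $y\in\mathbb F_2^R$, and define its *syndrome* to be
$$\sigma(z)=Hx+y.$$
We call $z$ *inner* if $|\sigma(z)|<t$, *boundary* if $|\sigma(z)|=t$, and *outer* if $|\sigma(z)|>t$.

For each $Y\subseteq[R]$ of size $t-1$ or $t$, fix a set $V(Y)\subseteq[m]$ of exactly $r$ indices whose triples lie in $Y^3$.

**Definition 3.2.** *A $Y$-box is a subcube obtained from a point $z$ with $\sigma(z)\subseteq Y$ by freeing the coordinates $x_j$ with $j\in V(Y)$. It is a* low box *if $|Y|=t-1$ and a* top box *if $|Y|=t$.*

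We regard $Y$ as part of the description of a box. For a fixed $Y$, distinct $Y$-boxes are disjoint. So there are at most $2^R\,2^{D-r}$ boxes in all.

**Lemma 3.3.** *The following properties hold:*

- *(i) The union of the low boxes is exactly the set of inner points.*
- *(ii) No top box contains an outer point, and each boundary point lies in exactly one top box.*
- *(iii) Distinct boundary points of a top box differ in more than $\theta m$ coordinates.*
- *(iv) A uniform point is a boundary point with probability $\nu=\binom Rt2^{-R}$, and is inner with probability at most $\omega\nu$.*

*Proof.* Flipping $x_j$ with $j\in V(Y)$ changes the syndrome only inside $Y$. So every point of a $Y$-box has its syndrome contained in $Y$. Conversely, every point with syndrome contained in $Y$ lies in exactly one $Y$-box. This gives (i) and (ii).

Two boundary points $(x,y)$ and $(x',y)$ of a top $Y$-box both have syndrome $Y$. Thus $H(x+x')=0$, and (iii) follows from Lemma 3.1 (i).

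Finally, the syndrome of a uniform point is uniform. For $1\le j\le t$ we have $\binom R{j-1}/\binom Rj\le\tau/(1-\tau)$, and $\sum_{i\ge1}(\tau/(1-\tau))^i=\omega$. This gives (iv). $\square$

Properties (iii) and (iv) are the point of the construction. Boundary points are exponentially rare in each box, but they form a constant fraction of the union of the boxes.

### 3.2 The Two Distributions

Let $M=\lceil\lambda/\nu\rceil$. Since $2^{-R}\le\nu=o(1)$, we have $M=O(2^R)$ and $M\nu=\lambda+o(1)$. Our functions take $M$ blocks $z_1,\dots,z_M\in\{0,1\}^D$ as input. They have $n_0=MD\le2^{2R}\le s$ variables.

A *site* is a pair $(i,z)$, where $i\in[M]$ and $z$ is a boundary point. For an assignment $\beta$ of bits to the sites, define
$$f_\beta(z_1,\dots,z_M)=1\iff\text{some $z_i$ is inner, or some $z_i$ is boundary with }\beta(i,z_i)=1.$$

In the distribution $\mathcal D_{no}$, the bits of $\beta$ are independent and each equals $1$ with probability $p$.

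To describe $\mathcal D_{yes}$, define a *candidate* to consist of an index $i\in[M]$, a top box, and a subcube obtained by fixing $R$ of the $r$ free coordinates of that box. The candidate *contains* the site $(i,z)$ if $z$ lies in this subcube. By Lemma 3.3 (ii), each site is contained in exactly $W=\binom rR$ candidates. Define $\pi$ by $(1-\pi)^W=1-p$, so that
$$W\pi\le\ln\frac1{1-p}\le2p. \tag{2}$$
In $\mathcal D_{yes}$, we *select* each candidate independently with probability $\pi$, and set $\beta$ to $1$ exactly on the sites contained in some selected candidate.

**Lemma 3.4.** *A function drawn from $\mathcal D_{yes}$ is an $s$-term DNF with probability $1-o(1)$.*

*Proof.* Take one term for each low box in each block, and one for each selected candidate. By Lemma 3.3 (i) and (ii), the OR of these terms is exactly $f_\beta$. Each top box gives $2^RW$ candidates per block. By (2), the expected number of terms is at most
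$$M\,2^R\,2^{D-r}\,(1+2^RW\pi)=O(2^{m-r+4R}).$$
We have $m-r+4R\le(\kappa-2\sqrt\delta)m+O(1)$ and $2^{\kappa m}\le s$. The expectation is thus $o(s)$, and Markov's inequality applies. $\square$

For an input $\mathbf z=(z_1,\dots,z_M)$, let $P(\mathbf z)=\Pr_{\mathcal D_{no}}[f_\beta(\mathbf z)=0]$. Define
$$\epsilon^*=\liminf_{s\to\infty}\ \mathbf E_{\mathbf z}\big[\min(P(\mathbf z),\,1-P(\mathbf z))\big].$$

**Lemma 3.5.** *Let $\epsilon<\epsilon^*$. With probability $1-o(1)$, a function drawn from $\mathcal D_{no}$ is $\epsilon$-far from all $s^\alpha$-term DNFs and all circuits of size $s^\alpha$.*

*Proof.* Let $\gamma=(\epsilon^*-\epsilon)/2$, and fix a function $h$. At each input $\mathbf z$, the probability that $f_\beta(\mathbf z)\neq h(\mathbf z)$ is at least $\min(P(\mathbf z),1-P(\mathbf z))$. So $\mathbf E[\mathrm{dist}(f_\beta,h)]\ge\epsilon+\gamma$.

There are $M\nu2^D\le(\lambda+1)2^D$ sites. Changing $\beta(i,z)$ affects only the inputs with $z_i=z$, which have measure $2^{-D}$. By Fact 2.1,
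$$\Pr[\mathrm{dist}(f_\beta,h)\le\epsilon]\le\exp\left(-\frac{2\gamma^2\,2^{m+R}}{\lambda+1}\right).$$

By (1), we have $s^\alpha\le S:=2^{m-3R}$. On $n_0\le2^{2R}$ variables, there are at most $2^{2n_0S}$ functions that are $S$-term DNFs, and at most $2^{O(S\log(S+n_0))}$ functions with circuits of size $S$. Together these number at most $2^{2^m}$. Since $R\to\infty$, a union bound completes the proof. $\square$

### 3.3 Indistinguishability

The bits of $\beta$ have the same marginals under both distributions. The next lemma shows that any two of them are only weakly linked under $\mathcal D_{yes}$.

**Lemma 3.6.** *At most $e^{-\theta R}W$ candidates contain any two given distinct sites.*

*Proof.* There are no such candidates unless the sites have the same index $i$ and lie in the same top box. In that case they differ in more than $\theta m\ge\theta r$ of the free coordinates of the box, by Lemma 3.3 (iii). A candidate containing the first site is specified by an $R$-subset of these $r$ coordinates. It contains the second site only if the subset avoids every coordinate where the sites differ. At most a $(1-\theta)^R$ fraction of the subsets do so. $\square$

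One query to $f_\beta$ can involve up to $M$ sites, and $M$ may exceed the lower bound that we want. The proof below deals with this by reading only as many sites as are needed to answer each query.

**Lemma 3.7.** *Let $\mathcal A$ be a deterministic adaptive algorithm that makes at most $q$ queries. Its acceptance probabilities under $\mathcal D_{yes}$ and $\mathcal D_{no}$ differ by at most*
$$\frac1{10}+2\left(\frac{10q}{p}\right)^2e^{-\theta R}.$$

*Proof.* Answer a query $(z_1,\dots,z_M)$ as follows. If some $z_i$ is inner, answer $1$ without reading $\beta$. Otherwise, read the bits $\beta(i,z_i)$ of the boundary blocks in order, and stop at the first $1$. This turns $\mathcal A$ into an algorithm that reads sites, at most $q$ of which have value $1$.

Let $N$ be the number of distinct sites read under $\mathcal D_{no}$. Each newly read site has value $1$ with probability $p$, whatever happened before. So $p\,\mathbf E[N]\le q$, and
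$$\Pr[N>10q/p]\le1/10. \tag{3}$$

We now couple the two runs. For each site $u$ and each candidate $C$ containing $u$, let $\xi_{u,C}$ be an independent bit with mean $\pi$.

- In the *no-run*, the value of $u$ is $\beta_{no}(u)=\bigvee_C\xi_{u,C}$. These values have the distribution required by $\mathcal D_{no}$.
- In the *yes-run*, candidates are decided as they are needed. When $u$ is first read, each undecided candidate $C$ containing $u$ is selected if and only if $\xi_{u,C}=1$. The value of $u$ is $1$ exactly when some candidate containing $u$ is selected. Each decision uses a bit that this run has not yet examined, so the run has the distribution required by $\mathcal D_{yes}$.

Say that a *collision* occurs if the no-run reads two distinct sites $u,u'$ such that $\xi_{u,C}=1$ for some candidate $C$ containing both.

Suppose that there is no collision, that the runs have agreed so far, and that they now read a new site $u$. If $C$ contains $u$ and was decided at an earlier site $u'$, then $\xi_{u',C}=\xi_{u,C}=0$. Every other candidate containing $u$ is decided by $\xi_{u,C}$. So $u$ has the same value in both runs. By induction, the runs are identical unless there is a collision.

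To bound the probability of a collision, condition on the whole assignment $\beta_{no}$. This determines the sites read in the no-run, and each $\xi_{u,C}$ has conditional mean at most $\pi/p$. By Lemma 3.6 and (2), the conditional probability of a collision is at most
$$N^2\cdot e^{-\theta R}W\cdot\frac\pi p\le2N^2e^{-\theta R}.$$
Combining this with (3) proves the lemma. $\square$

It remains to choose the constants.

**Theorem 1.1 (restated).** *In each of the ranges (i) and (ii), $s^{\Omega(1)}$ queries are needed to distinguish $s$-term DNFs from functions that are $\epsilon$-far from all DNFs and circuits of size $s^\alpha$.*

*Proof.* We first find $\tau,p,\lambda$ with $\alpha<1/(1-\tau^3)$ and $\epsilon<\epsilon^*$. For a uniform input $\mathbf z$, let $I$ and $J$ be the numbers of inner and boundary blocks. Then $P(\mathbf z)=(1-p)^J$ if $I=0$, and $P(\mathbf z)=0$ otherwise.

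For (i), take $\tau<1/2$ with $\alpha<1/(1-\tau^3)$, which is possible because $\alpha<8/7$. Set $p=1/2$ and $\lambda=1/(1+\omega)$. By Lemma 3.3 (iv),
$$\Pr[I=0,\ J=1]\ge M\nu\,(1-\nu/\lambda)^{M-1}=\frac\lambda e+o(1).$$
So $\epsilon^*\ge\lambda/(2e)>0$. For $\tau=0.45$ we have $1/(1-\tau^3)>1.1$ and $\lambda=2/11$, which gives $\epsilon^*>0.033$.

For (ii), let $\lambda\ge1$ and $p=1-2^{-1/\lambda}$. The map $v\mapsto2^{-v}$ is 1-Lipschitz on $[0,\infty)$, so
$$\min(P(\mathbf z),\,1-P(\mathbf z))\ge\frac12-\left|\frac J\lambda-1\right|-\mathbf 1[I>0].$$
The variable $J$ is binomial with mean $\lambda+o(1)$, and $\Pr[I>0]\le\omega\lambda+o(1)$. Hence
$$\epsilon^*\ge\frac12-\frac1{\sqrt\lambda}-\omega\lambda.$$
Taking $\lambda$ large and then $\tau$ small makes this exceed $\epsilon$. Any $\alpha$ strictly between $1$ and $1/(1-\tau^3)$ is then allowed.

For $n\ge s$, pad the functions with $n-n_0$ irrelevant variables. Lemma 3.5 still holds, since the extra variables of an approximating DNF or circuit can be fixed without increasing its size or its error.

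By Lemmas 3.4 and 3.5, the acceptance probabilities of a tester under the two distributions differ by at least $1/3-o(1)$. Some setting of its random bits achieves the same difference [19]. Let $c=\theta\delta/2$. If the tester makes $q\le s^c$ queries, then $s\le2^{m+1}$ gives
$$q^2e^{-\theta R}\le2^{\theta\delta(m+1)}e^{-\theta\delta m}=o(1).$$
Lemma 3.7 then bounds the difference by $1/10+o(1)$, a contradiction. $\square$

## 4 The Algorithm for Testing Concise Representations

Call a class of functions *closed* if replacing the variables of a member by literals or constants, over any set of variables, always yields a member. All the classes in Theorem 1.2 are closed.

Let $\mathcal C$ be a closed class. Let $\mathcal H\subseteq\mathcal C$ be a closed subclass consisting of $k$-juntas, where $k\ge2$, with at most $2^L$ members on any given $k$ variables. The test in Fig. 1 first checks that $f$ is close to an $O(k)$-junta. It then merges the variables at random and looks for a consistent member of $\mathcal H$.

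> RepresentationTest$(f,\mathcal H,\epsilon)$
>
> *Additional parameters:* $K=60k$, $B=10K^2$, $\eta=\epsilon/(10^5k)$, $q_1=\lceil3/\eta\rceil$, $q_2=\lceil(2/\epsilon)\ln(20B^k2^L)\rceil$
>
> 1. Form $T\subseteq[n]$ by keeping each coordinate independently with probability $1/(20k)$. Draw $q_1$ pairs $(x,x')$, where $x$ is uniform and $x'$ is $x$ with $T$ resampled. **Reject** if $f(x)\ne f(x')$ for some pair.
> 2. Choose $\phi:[n]\to[B]$ and $a\in\{0,1\}^n$ uniformly. Define $f'$ on $\{0,1\}^B$ by $f'(y)=f(y_{\phi(1)}\oplus a_1,\dots,y_{\phi(n)}\oplus a_n)$.
> 3. Query $f'$ at $q_2$ independent uniform points. **Accept** if some member of $\mathcal H$ on $B$ variables agrees with all the answers; otherwise **reject**.

**Fig. 1.** The non-adaptive test for a closed class.

The test is non-adaptive and makes $q=2q_1+q_2=O((L+k\log k)/\epsilon)$ queries. Each individual query is uniformly distributed in $\{0,1\}^n$.

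**Proposition 4.1 (Completeness).** *If $\mathrm{dist}(f,h)\le1/(10q)$ for some $h\in\mathcal H$, then the test accepts $f$ with probability at least $0.85$.*

*Proof.* With probability at least $0.9$, the functions $f$ and $h$ agree on all the queries. With probability at least $0.95$, the set $T$ avoids the relevant variables of $h$, and then $h$ passes Step 1. Since $\mathcal H$ is closed, $h$ always passes Step 3. $\square$

The next lemma is a coarse version of the analysis of the sampling test in [12, 4].

**Lemma 4.2.** *If $f$ is $(\epsilon/50)$-far from the $K$-juntas, then Step 1 rejects with probability at least $0.9$.*

*Proof.* It suffices to show that $\mathrm{Vr}_f(T)\ge\eta$ with probability at least $0.95$, since all $q_1$ pairs then agree with probability at most $e^{-3}<0.05$.

Let $S=\{i:\mathrm{Vr}_f(\{i\})<\eta\}$. If more than $K$ coordinates lie outside $S$, then $T$ contains one of them with probability at least $1-e^{-3}$, and we are done by monotonicity.

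Otherwise $\mathrm{Vr}_f(S)\ge\epsilon/50$. For $i\in S$, set $u_i=\mathrm{Vr}_f(S\cap[i])-\mathrm{Vr}_f(S\cap[i-1])$, and let $X=\sum_{i\in S\cap T}u_i$. By Fact 2.2, we have $0\le u_i<\eta$ and $X\le\mathrm{Vr}_f(T)$. Moreover,
$$\mathbf E[X]=\frac{\mathrm{Vr}_f(S)}{20k}\ge100\eta\qquad\text{and}\qquad\mathbf{Var}[X]\le\eta\,\mathbf E[X].$$
Chebyshev's inequality gives $\Pr[X<\mathbf E[X]/2]\le0.04$. $\square$

**Proposition 4.3 (Soundness).** *If $f$ is $\epsilon$-far from $\mathcal C$, then the test rejects $f$ with probability at least $0.85$.*

*Proof.* By Lemma 4.2, we may assume that $\mathrm{dist}(f,g)<\epsilon/50$ for a function $g$ that depends only on a set $J$ of at most $K$ variables. Define $g'$ from $g$ as in Step 2.

With probability at least $0.95$, the map $\phi$ is injective on $J$. Also, $\mathbf E[\mathrm{dist}(f',g')]=\mathrm{dist}(f,g)$, so $\mathrm{dist}(f',g')\le0.4\epsilon$ with probability at least $0.95$. Suppose that both events hold.

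Let $h\in\mathcal C$ be a function of $B$ variables. Fix its variables outside $\phi(J)$ so that its distance to $g'$ does not increase. Then replace $y_{\phi(i)}$ by $x_i\oplus a_i$ for each $i\in J$. The result is a member of $\mathcal C$ within distance $\mathrm{dist}(g',h)$ of $g$. Therefore $\mathrm{dist}(g',h)\ge0.98\epsilon$, and so $\mathrm{dist}(f',h)>\epsilon/2$.

The class $\mathcal H$ has at most $B^k2^L$ members on $B$ variables. Step 3 thus accepts with probability at most $B^k2^Le^{-\epsilon q_2/2}\le0.05$. $\square$

**Theorem 1.2 (restated).** *DNFs, decision trees, branching programs, formulas, and circuits of size $s$ have non-adaptive $\epsilon$-testers with $\tilde O(s/\epsilon)$ queries. Decision lists have one with $\tilde O(1/\epsilon)$ queries.*

*Proof.* By Propositions 4.1 and 4.3, it suffices to choose $\mathcal H$ so that every member of $\mathcal C$ is within distance $1/(10q)$ of $\mathcal H$.

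For decision trees, branching programs, formulas, and circuits, take $\mathcal H=\mathcal C$. Here $k=O(s)$ and $L=O(s\log(2s))$.

For DNFs, let $\mathcal H$ consist of the $s$-term DNFs whose terms have at most $w$ literals. Then $k=sw$ and $L=O(k\log k)$. Deleting the longer terms of an $s$-term DNF changes it on at most an $s2^{-w}$ fraction of the inputs. This is at most $1/(10q)$ for a suitable $w=O(\log(2s/\epsilon))$.

For decision lists, let $\mathcal H$ consist of the lists with at most $w$ rules, so that $k=w$ and $L=O(w\log w)$. Once repeated variables are removed, truncating a list to $w$ rules introduces error at most $2^{-w}$. So $w=O(\log(2/\epsilon))$ suffices. $\square$

## 5 Conclusion

Estimating DNF size to within a small polynomial factor takes polynomially many queries, even with full adaptivity, while $\tilde O(s/\epsilon)$ non-adaptive queries suffice with no gap at all. By negation, both statements hold for CNF formulas. Several questions remain.

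**Open Problem 5.1** *Is there a constant $\alpha$ for which DNFs have $(s,s^\alpha,\epsilon)$-testers with $s^{o(1)}$ queries for every fixed $\epsilon$?*

Theorem 1.1 shows that any such $\alpha$ is at least $8/7$. That value arises because a variable is free only when all three of its checks lie in the syndrome. We have no reason to think that it is optimal.

**Open Problem 5.2** *Can the size of monotone DNFs, or of decision trees, be estimated to within a factor $s^{o(1)}$ with $s^{o(1)}$ queries?*

Our construction applies to neither class. A term of a monotone DNF can always be found by descending from a satisfying assignment, and the leaves of a decision tree cannot overlap.

**Open Problem 5.3** *Does Theorem 1.1 hold for quantum testers?*

Lemma 3.7 relies on the tester reading few sites, whereas a quantum tester can query all the sites of a box in superposition.
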